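# Budget-Optimal Epidemic Population Games Under an Unknown Perturbed Best Response Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper designs rewards for agents whose choices set the transmission rate of an SIRS epidemic and who revise those choices by a perturbed best response (PBR) rule. Park, Certório, Martins and La showed how to reach the least endemic transmission rate that a budget allows. Their planner must know the distribution of the agents' noise, or estimate it within a known one-parameter family, and the transmission rate must stay above the epidemic threshold. We remove both requirements.

For Lipschitz strategy costs, we construct one finite-dimensional mechanism that does not depend on the noise distribution. From a prescribed internal state, it pays only nonnegative rewards, drives the epidemic to the globally optimal equilibrium, and meets the budget asymptotically. This holds whenever the optimal rate is continuous in the budget, which excludes at most countably many budgets. Above an explicit budget level, which is zero for constant costs, no budget is excluded and the transmission rate converges exponentially, uniformly over noise distributions.

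A second mechanism works for every budget and internal state, but it either meets the budget only on average or may use negative rewards. An example shows that some concession is unavoidable in general. Both mechanisms need exact measurements and use gains and probing frequencies that grow without bound.

**Index Terms.** Epidemic, evolutionary dynamics, incentive design, population games.

## I. Introduction

Park, Certório, Martins and La [1] studied a planner who pays agents to adopt safer strategies during an epidemic, when the agents perceive their payoffs with noise. Their main result [1, Theorem 1 and Corollary 1] is a dynamic payoff mechanism that reaches the best endemic equilibrium compatible with a budget. It has two hypotheses. The transmission rate must remain bounded away from the epidemic threshold, and the optimal reward must be computed in advance from the agents' choice function.

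The second hypothesis is the substantial one. Without noise, the optimal equilibrium is determined by costs and transmission rates [2]. With noise, it solves an optimization problem that need not be convex and whose data are the unknown choice probabilities.

We show that feedback can find this optimum with no model of the noise. The difficulty is that exploration must itself respect the budget. A reward that is affordable at its own equilibrium may be unaffordable at the current population state, so a planner who settles near a poor equilibrium may be unable to test a better one. Our mechanism favors, among the rewards that appear optimal, those that are currently the *most expensive*. Monotonicity of the choice function then moves the population to states at which all optimal rewards are affordable together.

### A. Evolutionary Dynamics Model

We use the model of [1]. There are $n\ge2$ strategies, and their shares form a vector $x(t)$ in the probability simplex $\mathbb X$. The transmission rate is $\mathcal B=\vec\beta'x$, where $0<\vec\beta_1<\dots<\vec\beta_n$. We write $\Delta=\vec\beta_n-\vec\beta_1$.

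The strategies' costs $c(I)\in\mathbb R^n$ are Lipschitz in the infectious fraction $I\in[0,1]$. With $\tilde c=c-c_n\mathbf 1$ and a reward vector $r$, the payoff vector is $p=r-\tilde c(I)$. The shares obey

$$\dot x=C(p)-x. \tag{PBR EDM}$$

### B. PBR Learning Rule and Epidemic Population Game

A *PBR rule* is a map

$$C_i(p)=\mathbb P\Big(p_i+v_i\ge\max_\ell\,(p_\ell+v_\ell)\Big),\qquad 1\le i\le n,$$

where $v$ has a positive density on $\mathbb R^n$ and $C$ is Lipschitz and continuously differentiable. No bound on the Lipschitz constant is assumed known.

Write $p\simeq\hat p$ if $p-\hat p$ is a multiple of $\mathbf 1$. In that case $C(p)=C(\hat p)$. All entries of $C$ are positive, and lowering $p_i$ does not lower $C_j(p)$ for $j\ne i$. Adding the optimality inequalities for the choices at $p$ and $\hat p$, and averaging over $v$, gives *monotonicity*:

$$(p-\hat p)'\big(C(p)-C(\hat p)\big)\ge0. \tag{1}$$

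The epidemic and the payoff mechanism are

$$\begin{aligned}\dot I&=\big(\mathcal B(1-I-R)-\sigma\big)I, & \dot R&=\gamma I-\omega R,\\ \dot q&=G(I,R,x,q), & r&=H(I,R,x,q),\end{aligned} \tag{EPG}$$

where $\sigma\ge\gamma>0$, $\omega>0$ and $q\in\mathbb R^m$. Throughout, $I(0)\in(0,1]$, $R(0)\in[0,1-I(0)]$ and $x(0)\in\mathbb X$ are arbitrary.

### C. Problem Formulation and Paper Structure

A constant transmission rate $\beta$ has equilibrium prevalence

$$\iota(\beta)=\eta\Big(1-\frac{\sigma}{\max\{\beta,\sigma\}}\Big),\qquad \eta=\frac{\omega}{\omega+\gamma}.$$

Let $\rho(p)=p-(\min_ip_i)\mathbf 1$. The cheapest nonnegative reward that induces the payoff $p$ at prevalence $I$ is $\rho(p+\tilde c(I))$. Define

$$K(p,y)=\rho\big(p+\tilde c(\iota(\vec\beta'y))\big)'y,\qquad K(p)=K(p,C(p)),\qquad B(p)=\vec\beta'C(p).$$

Thus $K(p)$ and $B(p)$ are the stationary spending and transmission rate under $p$. Both are invariant under $\simeq$.

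**Definition 1.** For $s\ge0$, let $\beta^{\rm opt}(s)=\min\{B(p):K(p)\le s\}$. Given a budget $c^*>0$, set

$$\beta^*=\beta^{\rm opt}(c^*),\qquad I^*=\iota(\beta^*),\qquad R^*=\gamma I^*/\omega.$$

With $C^*(r)=C(r-\tilde c(I^*))$, the set of optimal rewards is

$$\mathcal O=\{r:\ \min\nolimits_ir_i=0,\ \ \vec\beta'C^*(r)=\beta^*,\ \ r'C^*(r)\le c^*\}.$$

The budget is *regular* for $C$ if $\beta^{\rm opt}$ is continuous at $c^*$.

When $\beta^*>\sigma$, this is the optimum of [1, Definition 1]. We also allow $\beta^*\le\sigma$, in which case $I^*=R^*=0$.

We call $(n,\vec\beta,c,c^*,\sigma,\gamma,\omega)$ the *planner's data*. They determine the least constant $\Lambda\ge0$ such that

$$\operatorname{osc}\big(\tilde c(\iota(\beta))-\tilde c(\iota(\hat\beta))\big)\le\Lambda\,|\beta-\hat\beta|/\Delta,\qquad \beta,\hat\beta\in[\vec\beta_1,\vec\beta_n],$$

where $\operatorname{osc}(d)=\max_id_i-\min_id_i$. For constant costs, $\Lambda=0$.

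**Main Problem.** Using only the planner's data, find locally Lipschitz $G$ and $H$ such that

$$\lim_{t\to\infty}(I,R,\mathcal B)(t)=(I^*,R^*,\beta^*), \tag{P1}$$

$$\limsup_{t\to\infty}r'(t)x(t)\le c^*. \tag{P2}$$

These are the objectives of [1], where $G$ and $H$ may depend on $C$. The map $G$ of [1] contains $\ln I$, so it too is only locally Lipschitz.

**Paper Structure.** Section II discusses related work. Section III gives the mechanisms and the results, and Section IV concludes. The proofs are in the appendices.

## II. Motivation and Comparative Literature Review

Epidemic population games were introduced in [2] and extended to other coupled systems in [4]. Those designs, like the recent rule-independent analysis in [5], rely on Nash stationarity. That property makes the equilibria independent of the learning rule, and PBR rules lack it.

The closest work is [1]. Besides the main result described above, it proves local exponential stability for the logit rule when a design weight is small. For an unknown rule, it assumes that the noise law is known up to scale and estimates the scale from surveys. More recent epidemic studies treat logit learning in an SIS model [6] and budget constraints in a Stackelberg mean field game [7]. We know of no earlier solution of (P1)–(P2) for an unknown noise law.

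Adaptive incentive schemes [8], [9] steer agents to the optimum of a known social cost. Roth, Ullman and Wu [10] optimize prices from observed purchases when the objective is concave in the purchased bundle. Extremum seeking has been applied to incentives [11], to objectives with local extrema [12], and to problems with safety constraints [13], with practical convergence guarantees. Here convergence is exact, no convexity is assumed, and the rewards that can be tested depend on a state that the tests themselves move.

Several ingredients are borrowed:

- Dense search with growing gains comes from universal adaptive control [14].
- Exponential weighting of a score comes from simulated annealing [15].
- The regularization in Lemma 2 is the Minty–Yosida construction [16].
- The symmetrization in (15) is the one behind the Debrunner–Flor lemma [17].
- Differentiating a maximum along a trajectory is standard for best response dynamics [18].
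- The function (7) is the usual SIRS Lyapunov function [19], a version of which appears in [1], [2].

## III. A Solution to Main Problem

The mechanism has state $q=(\tau,\phi,w,a,b)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R$. Let $\operatorname{sat}(s)=\min\{1,\max\{0,s\}\}$ and

$$g=e^{4\tau},\qquad \alpha=\frac1{1+\tau^2},\qquad y=w+gx,\qquad z=2\tau^2\sin\phi,\qquad u=\rho(z+\tilde c(I)),$$

where the sine acts entrywise. The reward is

$$H=\lambda u+\alpha\rho(-y),\qquad \lambda=\frac{\max\{a,c^*\}}{\max\{a,c^*,u'x\}}. \tag{2}$$

Note that $H\ge0$ at every state. With $p=H-\tilde c(I)$ and $k=\lambda u'x$, define

$$E=\max\{K(p,y)-c^*,\ \vec\beta'y-b\},\qquad \chi=\operatorname{sat}(2-\tau E),\qquad h=\chi\,\frac{1+k}{2+k}.$$

The map $G$ is given by

$$\dot\tau=\tfrac12\max\{\tau,1\},\qquad \dot\phi_i=\tau^{8(i-1)}e^{(2-h)\tau},\qquad \dot w=g(x-y)-4\dot\tau gx, \tag{3}$$

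$$\dot a=c^*-a+e^{3\tau}\chi\operatorname{sat}\big(2-\tau(a-k)\big),\qquad \dot b=-e^{3\tau}\operatorname{sat}(-1-\tau E). \tag{4}$$

For a design parameter $\tau_0$, the initial state is

$$\tau(0)=\tau_0,\quad \phi(0)=0,\quad w(0)=(1-e^{4\tau_0})x(0),\quad a(0)=5\tau_0^2,\quad b(0)=\vec\beta_n+1. \tag{5}$$

The components have the following roles.

- The signal $z$ scans a growing box of payoffs, and $y$ estimates the agents' response.
- The benchmark $b$ is a decreasing upper bound on $\beta^*$.
- The indicator $\chi$ is positive only when the current payoff appears nearly feasible and nearly as good as $b$.
- The scan slows down at such payoffs, and it slows most where the current spending $k$ is largest.
- The allowance $a$ caps $k$. It relaxes toward $c^*$, and it is raised only when a payoff with $\chi>0$ comes close to the cap.

### A. Convergence to the Optimal Equilibrium

**Theorem 1.** *There is $\tau_{\min}$, depending only on the planner's data, with the following property. Let $\tau_0\ge\tau_{\min}$, and let $C$ be any PBR rule for which $c^*$ is regular. Then the closed loop formed by (PBR EDM), (EPG) and (2)–(5) has a unique solution on $[0,\infty)$, and:*

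1. *$r(t)\ge0$ for all $t$, and (P1) and (P2) hold.*
2. *There is a set $\mathcal E$ of times, of measure at most $e^{-\tau_0/3}$, such that $\operatorname{dist}(r(t),\mathcal O)\to0$ as $t\to\infty$ outside $\mathcal E$. If $\mathcal O=\{r^*\}$, then $x(t)\to C^*(r^*)$.*
3. *If $c^*>\Lambda$, there is $M$, depending only on the planner's data, such that*

$$\big|\mathcal B(t)-\beta^*-e^{-t}(\mathcal B(0)-\beta^*)\big|\le\frac M{\tau_0}\,e^{-t/2},\qquad t\ge0. \tag{6}$$

The next result shows that regularity is a mild condition.

**Proposition 1.** *For each PBR rule, $\beta^{\rm opt}$ is well defined, nonincreasing and right-continuous, so all but countably many budgets are regular. Moreover,*

$$\beta^{\rm opt}(s_1)-\beta^{\rm opt}(s_2)\le\Delta\,\frac{s_2-s_1}{s_2-\Lambda},\qquad \Lambda<s_1<s_2.$$

*In particular, every budget $c^*>\Lambda$ is regular for every PBR rule.*

Proposition 1 is proved in Appendix A, and Theorem 1 in Appendices B and C.

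**Remark 1.** A planner who knows an optimal payoff $p^*$ can offer $r=\rho(p^*+\tilde c(I))$. This yields $\mathcal B(t)=\beta^*+e^{-t}(\mathcal B(0)-\beta^*)$. By (6), when $c^*>\Lambda$, a planner who knows nothing about the noise can follow the same curve to any prescribed accuracy, for all times and all PBR rules at once.

**Remark 2.** Theorem 1 places no lower bound on $\mathcal B(t)$ and does not require $\beta^*>\sigma$ or a unique optimum. On the other hand, $q(t)$ is unbounded, probing never stops, and the gains grow doubly exponentially in $t$. We therefore do not claim Lyapunov stability of the full state, which [1] obtains for a known rule. Nor do we claim robustness to measurement error.

**Example 1.** The numerical studies in [1] use $\vec\beta=(0.15,0.19)$, $c(I)=(0.2038-0.2I,\,0)$, $\sigma=\gamma=0.1$ and $\omega=0.005$. Here $\Lambda=0.2\,\Delta\,\eta\sigma/\vec\beta_1^{\,2}<0.002$, while the budgets considered are $0.15$ and $1$. All three parts of Theorem 1 thus apply to these data for every PBR rule.

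### B. Anytime Bound

Define

$$V(I,R)=I-I^*-I^*\ln\frac I{I^*}+\frac{\beta^*}{2\gamma}(R-R^*)^2, \tag{7}$$

with the logarithmic term omitted when $I^*=0$.

**Corollary 1.** *In the setting of Theorem 1, let $c^*>\Lambda$. For all $t\ge0$,*

$$V(I(t),R(t))\le V(I(0),R(0))+\frac1{4\beta^*}\left(\frac{|\mathcal B(0)-\beta^*|}{\sqrt2}+\frac M{\tau_0}\right)^2.$$

*If also $\beta^*>\sigma$, then $(I,R)(t)$ converges to $(I^*,R^*)$ exponentially.*

Since $V$ increases in $I$ for $I>I^*$, this bounds the peak prevalence. The noise law enters the bound only through $\beta^*$. The proof is in Appendix D.

### C. Arbitrary Initial States of the Mechanism

The problem in [1] allows any $q(0)$ and does not require nonnegative rewards along the way. A simpler mechanism covers this formulation. Drop $a$ and $b$, set $\lambda=1$ in (2), and use (3) with

$$h=\operatorname{sat}\big(2-\tau(K(p,y)-c^*)\big)\,\operatorname{sat}\Big(1-\frac{\vec\beta'y}{2\vec\beta_n}\Big). \tag{8}$$

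**Theorem 2.** *For every PBR rule, every $c^*>0$ and every $q(0)\in\mathbb R^{2n+1}$, this mechanism satisfies $r(t)\ge0$, (P1), and*

$$\limsup_{T\to\infty}\frac1T\int_0^Tr'(t)x(t)\,dt\le c^*.$$

*Also, $\operatorname{dist}(r(t),\mathcal O)\to0$ outside a set of times of finite measure.*

*If $H$ is replaced by $H-\max\{0,H'x-c^*\}\mathbf 1$, the state trajectories are unchanged and $r'(t)x(t)\le c^*$ for all $t$. Then (P1) and (P2) both hold, although rewards may be negative. If $\mathcal O=\{r^*\}$, these modified rewards still converge to $r^*$ outside a set of finite measure.*

Theorems 1 and 2 cannot be merged in general.

**Proposition 2.** *There are planner's data with $n=2$, and two PBR rules for which $c^*$ is regular, such that no locally Lipschitz $G$ and $H\ge0$ satisfy (P1) and (P2) for both rules from all initial states. This holds for every dimension $m$.*

The example has $\Lambda>c^*$. The proofs are in Appendices E and F.

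## IV. Conclusions and Future Research Plans

The budget-optimal equilibrium of an epidemic population game can be reached without a model of the agents' noise. For regular budgets and a prescribed initial mechanism state, nonnegative rewards suffice. For budgets above $\Lambda$, the convergence rate is independent of the noise law.

These are existence results for the mean-field model with exact measurements. We leave open whether regularity can be removed from Theorem 1, and what accuracy is possible with bounded gains or a finite population.

## Appendix

### A. Proof of Proposition 1

**Existence and compactness.** The continuous map $\beta\mapsto B(-\tilde c(\iota(\beta)))$ has a fixed point in $[\vec\beta_1,\vec\beta_n]$. The corresponding payoff has $K=0$, so every budget is feasible.

For any $p$, put $\bar I=\iota(B(p))$ and $r=\rho(p+\tilde c(\bar I))$. By (1),

$$K(p)=r'C(r-\tilde c(\bar I))\ge r'C(-\tilde c(\bar I))\ge\mu\|r\|_1,\qquad \mu=\min_{i,\,I\in[0,1]}C_i(-\tilde c(I))>0.$$

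Hence the sublevel sets of the continuous function $K$ are compact modulo $\mathbf 1$. It follows that the minimum in Definition 1 is attained, that $\beta^{\rm opt}$ is nonincreasing and right-continuous, and that $\mathcal O$ is nonempty and compact. Taking limit points also shows that, for any sequence $(p^l)$,

$$\limsup K(p^l)\le c^*,\ \ \limsup B(p^l)\le\beta^*\ \Longrightarrow\ \operatorname{dist}\big(\rho(p^l+\tilde c(I^*)),\mathcal O\big)\to0. \tag{9}$$

**Sensitivity.** For $\hat r\ge0$ and $y\in\mathbb X$, we have $\rho(\hat r+d)'y\le\hat r'y+\operatorname{osc}(d)$. Therefore $\hat p=\hat r-\tilde c(\bar I)$ satisfies

$$K(\hat p)\le\hat r'C(\hat p)+\Lambda|B(\hat p)-B(p)|/\Delta. \tag{10}$$

Let $p$ be optimal for the budget $s_2$, and put $\vartheta=(s_1-\Lambda)/(s_2-\Lambda)$. Choose $\hat r$ to minimize $\mathbf 1'\hat r$ over the nonempty compact set

$$\{\hat r:\ 0\le\hat r\le r,\ \ C(\hat r-\tilde c(\bar I))\ge\vartheta C(p)\}.$$

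If $\hat r_i>0$, then $C_i(\hat p)=\vartheta C_i(p)$. Otherwise we could lower $\hat r_i$ slightly, which lowers no other choice probability. Thus $\hat r'C(\hat p)\le\vartheta s_2$.

Since $C(\hat p)\in\vartheta C(p)+(1-\vartheta)\mathbb X$, we also have $|B(\hat p)-B(p)|\le(1-\vartheta)\Delta$. By (10), $K(\hat p)\le\vartheta s_2+(1-\vartheta)\Lambda=s_1$. Hence $\beta^{\rm opt}(s_1)\le\beta^{\rm opt}(s_2)+(1-\vartheta)\Delta$, as claimed. ∎

The planner has no prior bound on the size of optimal rewards. The following lemma makes such a bound unnecessary.

**Lemma 1.** *Let $K(p)\le c^*$, with $\bar I$ and $r$ as above. For $L>0$, define $p^{[L]}=\min\{r,L\mathbf 1\}-\tilde c(\bar I)$, with the minimum taken entrywise. Then*

$$|B(p^{[L]})-B(p)|\le\Delta c^*/L,\qquad K(p^{[L]})\le K(p)+\Lambda c^*/L.$$

*Proof.* Use the same noise $v$ for both payoffs. Almost surely, an agent changes its choice only if its original reward exceeded $L$. By Markov's inequality, this has probability at most $c^*/L$, which gives the first bound. No agent's payment increases, because an agent who switches now receives at most $L$. The second bound follows from (10). ∎

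### B. Estimation and Scanning

In Appendices B and C, constants in $O(\cdot)$ depend only on the planner's data. We take $\tau_{\min}$ large enough, in terms of those data, for the stated inequalities between powers and exponentials of $\tau$ to hold. Terms $o(1)$, as $t\to\infty$, may depend on the rule and the trajectory. Differential inequalities hold almost everywhere, and $|\cdot|$ applied to a set of times denotes Lebesgue measure.

We have $\tau=\tau_0e^{t/2}$. Differentiating $y=w+gx$ gives

$$\dot y=g\big(C(p)-y\big),\qquad y(0)=x(0), \tag{11}$$

so $y\in\mathbb X$. Also $0\le k\le u'x\le5\tau^2$ and $0\le h\le1$. From (4), $\dot a\ge c^*-a$, with equality whenever $a\ge k+2/\tau$. Hence

$$c^*\le a\le6\tau^2,\qquad -6\tau^2\le\dot a\le e^{3\tau},\qquad k\le a.$$

The epidemic state stays in its domain, and no component of the state can escape in finite time. The closed loop is locally Lipschitz, so its solution is unique and global.

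Put $\zeta=\lambda u-\tilde c(I)$, so that $p\simeq\zeta-\alpha y$. We have $\|u\|=O(\tau^2)$, $\|\dot z\|=O(\tau^{8n}e^{2\tau})$ and $\|\dot x\|+|\dot I|=O(1)$. Moreover, $\lambda$ is Lipschitz in $(a,u'x)$ with a constant of order $1/c^*$. Consequently

$$\|\zeta\|=O(\tau^2),\qquad \|\dot\zeta\|=O(\tau^2e^{3\tau}).$$

For payoffs of size $O(\tau^2)$ and bounded $y,\hat y$, the definition of $K$ gives

$$|K(p,y)-K(\hat p,\hat y)|=O\big(\|p-\hat p\|+\tau^2\|y-\hat y\|\big). \tag{12}$$

**Lemma 2.** *The equation $\bar y=C(\zeta-\alpha\bar y)$ has a unique solution $\bar y=Y_\alpha(\zeta)$, and*

$$\alpha\|Y_\alpha(\zeta)-Y_{\hat\alpha}(\hat\zeta)\|\le\|\zeta-\hat\zeta\|+|\alpha-\hat\alpha|.$$

*Let $\bar p=\zeta-\alpha\bar y$ and $t_1=e^{-7\tau_0/2}$. For $t\ge t_1$,*

$$\|y-\bar y\|\le e^{-\tau/2},\qquad |K(p,y)-K(\bar p)|+|\vec\beta'y-B(\bar p)|\le\tau^{-2}.$$

*Proof.* Existence follows from Brouwer's theorem. For solutions $\bar y$ and $\hat y$ associated with $(\zeta,\alpha)$ and $(\hat\zeta,\hat\alpha)$, (1) gives

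$$\alpha\|\bar y-\hat y\|^2\le\big(\zeta-\hat\zeta-(\alpha-\hat\alpha)\hat y\big)'(\bar y-\hat y).$$

This proves uniqueness and the Lipschitz bound. In particular, $\|\dot{\bar y}\|=O(\tau^4e^{3\tau})$.

Again by (1), $(y-\bar y)'(C(p)-\bar y)\le0$. Wherever $y\ne\bar y$, (11) therefore gives

$$\tfrac d{dt}\|y-\bar y\|\le-g\|y-\bar y\|+O(\tau^4e^{3\tau}).$$

Thus $\varepsilon=e^{\tau/2}\|y-\bar y\|$ satisfies $\dot\varepsilon\le-g\varepsilon/2$ whenever $\varepsilon\ge1$. Since $\varepsilon(0)\le\sqrt2e^{\tau_0/2}$ and $g(0)t_1=e^{\tau_0/2}$, we get $\varepsilon\le1$ from $t_1$ on. The last bound follows from (12) and $C(\bar p)=\bar y$. ∎

Define $t_2<t_3<\cdots$ by $\phi_1(t_{j+1})=\phi_1(t_j)+4\pi$. For $j\ge1$, call $J_j=[t_j,t_{j+1}]$ a *sweep*, and put $\tau_j=\tau(t_j)$. Since $e^\tau\le\dot\phi_1\le e^{2\tau}$, the sweeps cover $[t_1,\infty)$ and

$$|J_j|\le4\pi e^{-\tau_j},\qquad \tau_{j+1}-\tau_j=O(\tau_je^{-\tau_j}).$$

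A *visit* is a subinterval of $J_j$ over which $\phi_1$ advances by $\tau_j^{-8n}$. Every visit lasts at least $\tau_j^{-8n}e^{-2\tau_{j+1}}\ge e^{-5\tau_j/2}$.

**Lemma 3.** *If $\|p^\circ\|_\infty\le\frac32\tau_j^2$, then $J_j$ contains a visit on which*

$$u'x=\rho(p^\circ+\tilde c(I))'x+O(\tau^{-2}).$$

*At every time of this visit at which $\lambda=1$,*

$$K(p,y)=K(p^\circ)+O(\tau^{-2}),\qquad \vec\beta'y=B(p^\circ)+O(\tau^{-2}).$$

*Proof.* Choose $\phi^\circ$ with $2\tau_j^2\sin\phi^\circ=p^\circ+\alpha(t_j)C(p^\circ)$. On $J_j$,

$$\tau_j^{8(i-1)}\le d\phi_i/d\phi_1\le2\tau_j^{8(i-1)}.$$

For $i=1,\dots,n$ in turn, wait until $\phi_i\equiv\phi_i^\circ \pmod{2\pi}$, and then start the visit. Stage $i$ advances $\phi_1$ by at most $2\pi\tau_j^{-8(i-1)}$, so the whole procedure fits in $J_j$. After stage $i$, the remaining advance of $\phi_1$ is $O(\tau_j^{-8i})$, which moves $\phi_i$ by $O(\tau_j^{-8})$. On the visit, therefore,

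$$z=p^\circ+\alpha C(p^\circ)+O(\tau^{-6}).$$

This gives the first claim.

If $\lambda=1$, then $\zeta\simeq z$ and $\bar y=Y_\alpha(z)$. Since $Y_\alpha(p^\circ+\alpha C(p^\circ))=C(p^\circ)$, Lemma 2 gives $y=C(p^\circ)+O(\tau^{-4})$. Hence $p\simeq z-\alpha y=p^\circ+O(\tau^{-6})$, and (12) completes the proof. ∎

**Lemma 4.** *If $h\ge h^\circ\ge0$ on a visit in $J_j$, then for every $\epsilon>0$,*

$$\big|\{t\in J_j:h\le h^\circ-\epsilon\}\big|\le O\big(\tau_j^{8n}e^{-\epsilon\tau_j}\big)\,|J_j|.$$

*Proof.* By (3), the set on the left has measure at most $4\pi e^{-(2-h^\circ+\epsilon)\tau_j}$. The visit lasts at least $\tau_j^{-8n}e^{-(2-h^\circ)\tau_{j+1}}$. Divide, and use $\tau_{j+1}-\tau_j\le1$. ∎

**Lemma 5.** *Along (EPG),*

$$\dot V\le|I-I^*|\,|\mathcal B-\beta^*|-\beta^*(I-I^*)^2-\frac{\beta^*\omega}\gamma(R-R^*)^2. \tag{13}$$

*If $\mathcal B\to\beta^*$, then $(I,R)\to(I^*,R^*)$.*

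*Proof.* Put $S=1-I-R\in[0,1]$. If $I^*>0$, then

$$\mathcal BS-\sigma=(\mathcal B-\beta^*)S-\beta^*(I-I^*)-\beta^*(R-R^*).$$

If $I^*=0$, this holds with $\le$. Multiply by $I-I^*$ and use $\dot R=\gamma(I-I^*)-\omega(R-R^*)$. The cross terms cancel, which gives (13).

On each set $\{V\ge\epsilon\}$, the sum of the two quadratic terms in (13) is bounded away from zero. If $\mathcal B\to\beta^*$, it follows that $\limsup V\le\epsilon$ for every $\epsilon>0$. ∎

### C. Proof of Theorem 1

**Part 1. The benchmark never falls below $\beta^*$.** The function $b$ is nonincreasing, and

$$b(t_1)\ge b(0)-t_1e^{3\tau_1}\ge\vec\beta_n.$$

After $t_1$, it decreases only when $E<-1/\tau$. At such times Lemma 2 gives $K(\bar p)<c^*$ and $b>B(\bar p)\ge\beta^*$. Hence $b\ge\beta^*$ for all $t$.

**Part 2. The allowance never excludes a competitive payoff.** Fix $p^\circ$ with $K(p^\circ)\le c^*$. In the notation of Lemma 1, the current price of its truncation is

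$$P(t)=\rho\big((p^\circ)^{[\tau^2]}+\tilde c(I)\big)'x.$$

We have $P\le\tau^2+O(1)$ and $|\dot P|=O(\tau^2)$.

*Claim. If $b(t_{j+1})\ge B(p^\circ)$, then $J_j$ contains a visit on which*

$$\chi=1,\qquad k=P+O(\tau^{-2}),\qquad E\le\max\{K(p^\circ)-c^*,\ B(p^\circ)-b\}+O(\tau^{-2}). \tag{14}$$

We show by induction that $a(t_i)\ge P(t_i)+1/(2\tau_i)$ for $1\le i\le j$, and we obtain (14) on $J_i$ at each step. The case $i=1$ holds because $a(t_1)\ge5\tau_0^2-1$.

Assume the inequality at $t_i$. Since $\dot a\ge-6\tau^2$, the difference $a-P$ can fall by at most $O(\tau_i^2e^{-\tau_i})$ over any subinterval of $J_i$. Thus $a\ge P+1/(3\tau_i)$ on $J_i$.

Apply Lemma 3 to $(p^\circ)^{[\tau_i^2]}$. On the resulting visit, $u'x=P+O(\tau^{-2})<a$, so $\lambda=1$ and $k=P+O(\tau^{-2})$. Lemmas 1 and 3 give the bound on $E$ in (14). Since $b\ge B(p^\circ)$ up to time $t_{j+1}$, we get $E\le1/\tau$ and so $\chi=1$.

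Suppose that $a\le k+1/\tau$ throughout this visit. Then $\dot a\ge e^{3\tau_i}/2$ for a time of at least $e^{-5\tau_i/2}$, which contradicts $a\le6\tau^2$. So $a-P\ge1/\tau-O(\tau^{-2})$ at some time of the visit. It follows that $a(t_{i+1})\ge P(t_{i+1})+1/(2\tau_{i+1})$, which proves the claim.

**Part 3. Proof of (P1) and (6).** We first show that

$$b(t_{j+1})\le\beta^{\rm opt}(c^*-3/\tau_j)+3/\tau_j,\qquad j\ge1.$$

If this fails, apply the claim to a payoff that is optimal for the budget $c^*-3/\tau_j$. On the visit, $E\le-2/\tau$ and so $\dot b=-e^{3\tau}$. Then $b$ falls by at least $e^{\tau_j/2}>b(0)$, contradicting Part 1.

Define $\mathcal E=[0,t_2]\cup\{t:\chi(t)=0\}$. By Part 1, the claim applies to an optimal payoff in every sweep. Each sweep therefore has a visit with $h\ge1/2$, whereas $h=0$ when $\chi=0$. Lemma 4 and $e^t=(\tau/\tau_0)^2$ give

$$\int_{\mathcal E}e^t\,dt\le O(e^{-\tau_0})+O\Big(\int_0^\infty\tau^{8n+2}e^{-\tau/2}\,dt\Big)\le e^{-\tau_0/3}.$$

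In particular, $|\mathcal E|\le e^{-\tau_0/3}$.

Outside $\mathcal E$ we have $E<2/\tau$. By Lemma 2 and the bound on $b$, at such times $K(\bar p)\le c^*+3/\tau$ and

$$\beta^{\rm opt}(c^*+3/\tau)-\tau^{-2}\le\vec\beta'y\le\beta^{\rm opt}(c^*-4/\tau)+6/\tau.$$

Hence $|\vec\beta'y-\beta^*|\le\delta(\tau)$ outside $\mathcal E$, where

$$\delta(\tau)=\beta^{\rm opt}(c^*-4/\tau)-\beta^{\rm opt}(c^*+4/\tau)+6/\tau.$$

Regularity gives $\delta(\tau)\to0$. If $c^*>\Lambda$, Proposition 1 gives $\delta(\tau)=O(1/\tau)$.

By (11), $C(p)=y+\dot y/g$. Therefore $D=\mathcal B-\beta^*-\vec\beta'y/g$ satisfies

$$\dot D=-D+(\vec\beta'y-\beta^*)+(4\dot\tau-1)\,\vec\beta'y/g.$$

The last term and $\vec\beta'y/g$ are both $O(1/\tau)$. On $\mathcal E$ we use $|\vec\beta'y-\beta^*|\le\Delta$. Since $\int_0^te^{s-t}\tau(s)^{-1}ds\le2/\tau(t)$, variation of constants yields

$$\big|\mathcal B(t)-\beta^*-e^{-t}(\mathcal B(0)-\beta^*)\big|\le\int_0^te^{s-t}\delta(\tau(s))\,ds+O\big(1/\tau(t)\big).$$

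This proves $\mathcal B\to\beta^*$, and it proves (6) when $c^*>\Lambda$. Lemma 5 gives (P1).

Since $\rho(\lambda u)=\lambda u$, $\alpha\to0$ and $I\to I^*$, we have $\rho(\bar p+\tilde c(I^*))=r+o(1)$. By (9), $\operatorname{dist}(r,\mathcal O)\to0$ outside $\mathcal E$. If $\mathcal O=\{r^*\}$, then $C(p)\to C^*(r^*)$ outside a set of finite measure, so (PBR EDM) gives $x\to C^*(r^*)$. This proves statements 2 and 3.

**Part 4. All optimal rewards become affordable together.** Define the Lipschitz function

$$\Phi(x)=\max_{r\in\mathcal O}r'x.$$

We show that $\limsup_{t\to\infty}\Phi(x(t))\le c^*$. By Part 3, $k=r'x+o(1)\le\Phi(x)+o(1)$ outside $\mathcal E$.

Fix $\epsilon>0$, and let $\mathcal E_\epsilon=\mathcal E\cup\{t:k<\Phi(x)-\epsilon\}$. In sweep $j$, choose $r^\circ\in\mathcal O$ attaining $\Phi_j=\Phi(x(t_j))$, and apply the claim to $r^\circ-\tilde c(I^*)$. For large $j$ the truncation is inactive, because $\mathcal O$ is bounded. As $I\to I^*$, the visit has $\chi=1$ and $k=\Phi_j+o(1)$.

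On $J_j\cap\mathcal E_\epsilon$, either $h=0$ or $k\le\Phi_j-\epsilon+o(1)$. The function $(1+k)/(2+k)$ is strictly increasing and at least $1/2$, and $\Phi$ is bounded. So for large $j$, the values of $h$ on the visit exceed its values on $J_j\cap\mathcal E_\epsilon$ by a positive amount independent of $j$. Summing Lemma 4 over the sweeps gives $|\mathcal E_\epsilon|<\infty$.

Now take $s_l\to\infty$ along which $\Phi(x(s_l))$ tends to its upper limit, and fix $T>0$. For $s\in[0,T]$, put $x^l(s)=x(s_l-T+s)$. Let $r^l(s)$ be a measurable choice of a point of $\mathcal O$ nearest to $r(s_l-T+s)$. The functions

$$\dot x^l+x^l-C^*(r^l)\qquad\text{and}\qquad\Phi(x^l)-(r^l)'x^l$$

are uniformly bounded. They tend to zero in measure, because every $\mathcal E_\epsilon$ has finite measure, and hence they tend to zero in $L^1[0,T]$.

Pass to a subsequence along which $x^l$ converges uniformly to a Lipschitz path $\xi$, and the measures $ds\otimes\delta_{r^l(s)}$ converge weakly on the compact set $[0,T]\times\mathcal O$. The limit measure disintegrates as $ds\otimes\nu_s$, with each $\nu_s$ a probability measure. For almost every $s$,

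$$\dot\xi=\int C^*(\hat r)\,d\nu_s(\hat r)-\xi,\qquad r'\xi(s)=\Phi(\xi(s))\ \text{ for $\nu_s$-almost every } r.$$

Take such an $s\in(0,T)$ at which $\Phi\circ\xi$ is also differentiable. For each maximizer $r$, the nonnegative function $\Phi(\xi(\cdot))-r'\xi(\cdot)$ vanishes at $s$. Hence $\frac d{ds}\Phi(\xi)=r'\dot\xi$. Averaging over $\nu_s$ and symmetrizing gives

$$\frac d{ds}\Phi(\xi)=\frac12\iint\big(r'C^*(\hat r)+\hat r'C^*(r)\big)\,d\nu_s(r)\,d\nu_s(\hat r)-\Phi(\xi)\le c^*-\Phi(\xi). \tag{15}$$

The inequality holds because, by (1) and the definition of $\mathcal O$,

$$r'C^*(\hat r)+\hat r'C^*(r)\le r'C^*(r)+\hat r'C^*(\hat r)\le2c^*.$$

Therefore

$$\limsup_{t\to\infty}\Phi(x(t))=\Phi(\xi(T))\le c^*+e^{-T}\max_{\mathbb X}\Phi.$$

Letting $T\to\infty$ proves the assertion.

**Part 5. Proof of (P2).** Fix $\epsilon>0$. By Part 4, for all large $t$, $\chi>0$ implies $k+2/\tau\le c^*+\epsilon$. By (4), we then have $\dot a=c^*-a$ whenever $a\ge c^*+\epsilon$. Thus $\limsup a\le c^*+\epsilon$, and so $a\to c^*$.

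Finally, at *every* time, including those in $\mathcal E$,

$$r'x\le k+\alpha\le a+\alpha.$$

This proves (P2). Nonnegativity of $r$ is immediate from (2). ∎

### D. Proof of Corollary 1

By (13), $\dot V\le(\mathcal B-\beta^*)^2/(4\beta^*)$. By (6),

$$\|\mathcal B-\beta^*\|_{L^2[0,\infty)}\le|\mathcal B(0)-\beta^*|/\sqrt2+M/\tau_0.$$

Integration gives the stated bound.

If $I^*>0$, the bound confines $I$ to a compact subset of $(0,1]$. There $V$ is comparable to $(I-I^*)^2+(R-R^*)^2$. Young's inequality in (13), together with (6), gives $\dot V\le-\kappa V+M'e^{-t}$ for some $\kappa,M'>0$. Exponential convergence follows. ∎

### E. Proof of Theorem 2

The differential equation in (11) still holds, so $y$ is bounded and the solution is global. Also $\tau\to\infty$, and eventually $\dot\tau=\tau/2$.

The proofs of Lemmas 2–4 use only $h\in[0,1]$, the boundedness of $y$, and the bounds on $\zeta$ and $\dot\zeta$. These hold here for large $t$. The inequality $\dot\varepsilon\le-g\varepsilon/2$ brings $\varepsilon$ down to $1$ in finite time from any initial value. The three lemmas therefore apply from some finite time on, with constants that may now depend on the initial state.

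Put $h^*=1-\beta^*/(2\vec\beta_n)>1/2$. Lemma 3, applied to a fixed optimal payoff, gives a visit with $h=h^*+o(1)$ in every late sweep. By Lemma 4, the sets $\mathcal A_l=\{t:h\le h^*-1/l\}$ satisfy $\int_{\mathcal A_l}\tau^2dt<\infty$.

Choose $T_l\uparrow\infty$ so that the part of this integral beyond $T_l$ is at most $2^{-l}$, and let

$$\mathcal E=\bigcup_{l\ge1}\big(\mathcal A_l\cap[T_l,\infty)\big).$$

Then $\int_{\mathcal E}(1+\tau^2)\,dt<\infty$, and $\liminf h\ge h^*$ outside $\mathcal E$.

By (8) and Lemma 2, outside $\mathcal E$ we have $\limsup K(\bar p)\le c^*$ and $\limsup B(\bar p)\le\beta^*$. By (9) and the Lipschitz continuity of $C$, it follows that $B(p)\to\beta^*$ outside $\mathcal E$. Since $\dot{\mathcal B}=B(p)-\mathcal B$ and $|\mathcal E|<\infty$, we obtain $\mathcal B\to\beta^*$, and Lemma 5 gives (P1). As in Part 3 above, $\operatorname{dist}(r,\mathcal O)\to0$ outside $\mathcal E$.

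For the average spending we use [3, Theorem 2.1]. It states that, for noise with a positive density and continuously differentiable $C$, there is a differentiable convex function $Q$ on $\operatorname{int}\mathbb X$ such that $C(p)$ maximizes $y'p-Q(y)$ over $\operatorname{int}\mathbb X$. For $t>0$ the state $x$ is interior, and

$$p'\dot x\ge Q(C(p))-Q(x)\ge\nabla Q(x)'\dot x=\tfrac d{dt}Q(x).$$

Consequently,

$$r'x=r'C(p)-p'\dot x-\tilde c(I)'\dot x\le r'C(p)-\tfrac d{dt}\big(Q(x)+\tilde c(I^*)'x\big)+o(1).$$

A convex function on a bounded convex set is bounded below. Moreover, $r'C(p)\le c^*+o(1)$ outside $\mathcal E$, and $r'C(p)=O(1+\tau^2)$ on $\mathcal E$. Integrating over $[1,T]$ and dividing by $T$ proves the average bound.

Subtracting $\max\{0,H'x-c^*\}\mathbf 1$ changes neither $C(p)$ nor $K(p,y)$, and it reduces the spending to at most $c^*$. If $\mathcal O=\{r^*\}$, then $x\to C^*(r^*)$, so the subtracted term tends to zero outside $\mathcal E$. ∎

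### F. Proof of Proposition 2

Take $n=2$, $\sigma<\vec\beta_1<\vec\beta_2$ and $c^*=3/2$. The equilibrium prevalence at $x_1=\xi$ is

$$\bar I(\xi)=\iota\big(\vec\beta_1\xi+\vec\beta_2(1-\xi)\big),$$

which is strictly decreasing in $\xi$. Let $\tilde c_1$ equal $1$ on $[0,\bar I(3/4)]$, equal $3$ on $[\bar I(2/3),1]$, and be affine in between. Set $c_2(I)=L(1-I)$ and $c_1=c_2+\tilde c_1$. For large $L$, both costs decrease in $I$ and $c_1>c_2$, as required in [1].

Choose smooth distribution functions $F$ and $\hat F$, with positive bounded densities, such that

$$F(0)=\tfrac12,\qquad F(2)=\tfrac23,\qquad \hat F=F\ \text{ on }(-\infty,\tfrac14],\qquad \hat F(\tfrac12)=\tfrac34.$$

Let $v_1$ be standard normal, and let $v_2-v_1$ be independent of it with distribution $F$ or $\hat F$. This gives two PBR rules, with $C_1(p)=F(p_1-p_2)$ and $\hat C_1(p)=\hat F(p_1-p_2)$.

Under $F$, sustaining a share $\xi\ge1/2$ costs $\xi\big(F^{-1}(\xi)+\tilde c_1(\bar I(\xi))\big)$. This equals $3/2$ at $\xi=1/2$, exceeds $3/2$ on $(1/2,2/3]$, and is at least $2$ on $[2/3,1)$. The optimal share is therefore $1/2$.

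Under $\hat F$, the cost on $[3/4,1)$ increases strictly from $9/8$ to infinity, so the optimal share exceeds $3/4$. For both rules, shares slightly below the optimum cost strictly less than $c^*$. Hence $c^*$ is regular for both.

Suppose that $G$ and $H\ge0$ satisfy (P1) and (P2) for both rules from all initial states. Along any trajectory under $F$, (P1) gives $x_1\to1/2$, and eventually $\tilde c_1(I)=3$. By (P2) and $r\ge0$, we have $\limsup r_1\le3$. So there is $T$ such that

$$p_1-p_2=r_1-r_2-3\le1/4,\qquad t\ge T.$$

The two rules agree at these payoffs. The part of the trajectory after $T$ is therefore also the solution under $\hat F$ that starts from $(I,R,x,q)(T)$. Along it $x_1\to1/2$, which contradicts (P1) for $\hat F$. ∎
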